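\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Non-Stationary Learning Under Arbitrary Feedback:\\ Unknown Changes Cost Only Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial monitoring, a learner picks one of $K$ actions and sees a signal that need not reveal its loss. Borda dueling bandits, multi-armed bandits, feedback graphs and dynamic pricing are special cases. Optimal adaptation to unknown non-stationarity has been established for only a few such problems, by arguments that need observed rewards or a particular feedback structure.

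We show that it is possible in general. Suppose a game has minimax regret at most $\rho(n)$ over $n$ \emph{stationary} rounds, where $\rho$ grows at least as fast as $\sqrt n$. Then, against any oblivious adversary, one algorithm has regret $\mathrm{polylog}(KT)\sum_i\rho(|I_i|)$ simultaneously for all partitions of the $T$ rounds into intervals $I_i$, measured against the best action of each interval. When $\rho$ is the true stationary rate, this is optimal up to logarithms for every partition, even among algorithms that are told the partition.

The proof rests on two structural results. The stationary rate of a game always yields an exploration rule for adversarial environments. It also yields tests that certify improvements in losses that are never observed.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a non-stationary bandit problem the best action changes at unknown times, and one wants to do nearly as well as if those times were known. For multi-armed bandits, this was achieved in terms of the number of distribution changes \citep{auer19,chen19}, and then in terms of best-arm switches \citep{abbasi23} and \emph{significant shifts} \citep{suk22}. Recently, \citet{zhang26} obtained expected regret $\tilde O(\sqrt{SKT})$ against every comparator with $S$ pieces, on arbitrary oblivious losses and without knowing $S$. \citet{wei21} give a reduction that covers many problems, provided rewards are observed and an optimistic base algorithm exists.

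Far less is known when losses are hidden, as they are under preference feedback. \citet{suk24} showed that significant shifts can be tracked at the optimal rate in Borda dueling bandits, using an algorithm built around the Borda score. For the Condorcet criterion, the analogous guarantee is impossible \citep{suk23}. This leaves open what makes tracking possible.

\medskip
\noindent{\bf Question \#1.} \emph{Under which kinds of feedback can one adapt to unknown changes at essentially no cost?}
\medskip

Our answer is that the kind of feedback does not matter. It is enough that the class of models be convex and that its stationary rate grow at least as fast as $\sqrt n$ (Theorem~\ref{thm:main}). Convexity holds in every partial monitoring game, including the Borda problem, and fails for the Condorcet problem. Neither condition can be dropped (Section~\ref{sec:lower}).

A general answer should also identify the rate. Here even the case of a fixed comparator was unresolved. \citet{lattimore22} proved that stochastic and adversarial partial monitoring have the same regret \emph{exponent}, but his comparison loses factors polynomial in $K$. \citet{foster22} handle large action sets, but their lower bound needs observed rewards.

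\medskip
\noindent{\bf Question \#2.} \emph{Does the stationary minimax regret of a game determine its non-stationary regret, including the dependence on the parameters of the game?}
\medskip

Under the same conditions it does, up to logarithms. Our bound depends on the game only through $\rho$ and $\log K$. So a stationary analysis, even of explore-then-commit, gives adaptive bounds in terms of switches, significant shifts and total variation.

The closest earlier algorithm is that of \citet{zhang26}. From it we take the idea of paying for a faster learning rate with measured improvements over a main learner that is updated on its own random rounds. That measurement uses observed losses, and the resulting bound depends only on the number of segments. Section~\ref{sec:challenges} explains how we remove both restrictions, and Appendix~\ref{app:related} discusses further related work. Our result is statistical: the logarithmic factors are large, and we make no claim about running time.

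\subsection{Tabular Summary of Contributions}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Feedback & Benchmark & Regret, up to logarithms\\\hline
\citet{suk22} & bandit & best action per round & $\sum_i\sqrt{K|I_i|}$, significant phases\\
\citet{suk24} & Borda, $k$ arms & best action per round & $\sum_i k^{1/3}|I_i|^{2/3}$, significant phases\\
\citet{zhang26} & bandit & any $S$ pieces & $\sqrt{SKT}$\\
\citet{lattimore22} & arbitrary & fixed action & optimal exponent of $T$\\\hline
Theorem~\ref{thm:main} & arbitrary & any pieces $I_1,\dots,I_S$ & $\sum_i\rho(|I_i|)$\\
Corollary~\ref{cor:main} & arbitrary & best action per round & $\sum_i\rho(|I_i|)$, significant phases\\\hline
\end{tabular}
\caption{Guarantees that need no knowledge of the non-stationarity.}
\end{table}

\section{Setup -- Non-stationary Partial Monitoring}

There are $K\ge2$ actions and a finite signal alphabet, whose size plays no role. A \emph{model} $M$ consists of a loss vector $\ell_M\in[0,1]^K$ and a signal distribution $M(\cdot\mid a)$ for each action $a$. A \emph{game} is a compact convex set $\M$ of models, where mixing acts on losses and signal distributions together. A classical partial monitoring game \citep{bartok14} is the convex hull of its outcomes.

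The learner knows $\M$ and the horizon $T\ge2$. An \emph{environment} is an arbitrary sequence $M_1,\dots,M_T\in\M$, fixed before play. In round $t$ the learner picks $a_t$ and sees only $\sigma_t\sim M_t(\cdot\mid a_t)$. We write $\ell_t=\ell_{M_t}$ and extend losses linearly to the simplex $\Delta^K$. Put
\[
\phi(M)=\min_a\ell_M(a),\qquad \delta_M(\pi)=\ell_M(\pi)-\phi(M),\qquad\delta_t=\delta_{M_t}.
\]
The function $\phi$ is concave, so the \emph{gap} $\delta_M(\pi)$ is convex in $M$. The \emph{dynamic regret} is $\sum_t\delta_t(a_t)$.

\paragraph{Borda Criterion.} With $k$ arms, an action is a pair $(i,j)$, so $K=k^2$. A preference matrix $P$ gives the signal $\mathrm{Ber}(P(i,j))$ and the loss $1-\frac12\sum_{a}w_a(P(i,a)+P(j,a))$, where $w$ is a known reference distribution. Both are affine in $P$, so this is a game. Its dynamic regret is the weighted Borda regret of \citet{suk24}.

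\paragraph{Stationary Rate.} Let $R(n)=\min_{\mathrm{alg}}\max_{M\in\M}\E\sum_{t\le n}\delta_M(a_t)$, where all $n$ rounds use the same model $M$. Both extrema are attained, by compactness.

\begin{definition}
A \textbf{rate} for $\M$ is a function $\rho:[1,2T]\to[1,\infty)$ such that $R(n)\le\rho(n)$ for all integers $n\le 2T$, $\rho(n)/\sqrt n$ is non-decreasing, and $\rho(n)/n$ is non-increasing.
\end{definition}

A rate is increasing and subadditive. The typical example is $\rho(n)=cn^\alpha$ with $c\ge1$ and $\alpha\in[\frac12,1]$.

\subsection{Non-Stationarity Measures}

A \emph{comparator} is a partition of $[T]$ into intervals $I_1,\dots,I_S$, together with actions $u_1,\dots,u_T$ that are constant on each $I_i$. The environment may change inside these intervals.

Following \citet{suk22}, call an action $a$ \emph{safe} on $I$ if $\sum_{t\in I'}\delta_t(a)\le\rho(|I'|)$ for every subinterval $I'$ of $I$. The \emph{significant phases} are obtained by cutting $[T]$, from left to right, into maximal intervals that have a safe action. The \emph{total variation} is $V_T=\sum_{t\ge2}\|\ell_t-\ell_{t-1}\|_\infty$. Neither measure counts changes in the signals.

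\section{Dynamic Regret Lower Bounds}\label{sec:lower}

The first statement fixes the target. Proofs are in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Fix a game, a partition $I_1,\dots,I_S$, and an algorithm that may know the partition. Some environment that is constant on each $I_i$ forces expected dynamic regret at least $\sum_iR(|I_i|)$.
\end{proposition}

For games with faster rates than $\sqrt n$, this target can be out of reach.

\begin{proposition}\label{prop:fast}
For every $T$ there is a game with $K\le T^2+1$ and $R(n)\le1+\log n$ for $n\le T$, in which every algorithm has expected dynamic regret at least $T^{1/3}/32$ on some environment with at most three stationary pieces.
\end{proposition}

The other two hypotheses are also needed. Condorcet dueling bandits form a non-convex class with stationary regret of order $\sqrt n$, and there one significant phase can force linear regret \citep{suk23}. Against an adversary that reacts to the learner, optimal adaptation to the number of switches fails even for bandits \citep{marinov21}.

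\section{Dynamic Regret Upper Bounds}

\subsection{General Games}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every game $\M$ with rate $\rho$, and every environment. With probability at least $1-1/T$, the algorithm of Section~\ref{sec:alg} satisfies, simultaneously for all comparators,
\[
\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(u_t)\big)\le C\log^{10}(T)\log^2(KT)\sum_{i=1}^S\rho(|I_i|).
\]
The algorithm uses only $\M$, $\rho$ and $T$.
\end{theorem}

This matches Proposition~\ref{prop:lower} for every partition whenever $R$ is itself a rate up to logarithmic factors. The case $S=1$ shows that adversarial and stochastic regret then agree up to $\mathrm{polylog}(KT)$.

\begin{corollary}\label{cor:main}
On the same event, with $\tilde O$ hiding $\mathrm{polylog}(KT)$:
\begin{enumerate}
\item[(a)] for every $S$, the regret to every comparator with $S$ pieces is $\tilde O(S\rho(T/S))$;
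\item[(b)] the dynamic regret is $\tilde O(\sum_i\rho(|I_i|))$, where the $I_i$ are the significant phases;
\item[(c)] if $\rho(n)=cn^\alpha$, the dynamic regret is $\tilde O\big((cT)^{\frac1{2-\alpha}}V_T^{\frac{1-\alpha}{2-\alpha}}+cT^\alpha\big)$.
\end{enumerate}
\end{corollary}

\subsection{Dueling Bandits and Other Examples}

For Borda dueling bandits, $\rho(n)=\tilde O(k^{1/3}n^{2/3})$ \citep{saha21}. Parts (b) and (c) then recover the Borda bounds of \citet{suk24}, with larger logarithmic factors. Theorem~\ref{thm:main} remains informative when significant shifts are so frequent that those bounds are linear in $T$. Part (a) also gives the following bounds for unknown $S$.
\begin{itemize}
\item \emph{Borda dueling with preferences linear in $d$ features:} $\tilde O(d^{2/3}S^{1/3}T^{2/3})$, from the rate of \citet{wu23}.
\item \emph{Binary losses on a strongly observable feedback graph with independence number $\alpha_G$:} $\tilde O(\sqrt{\alpha_GST})$, from the rate of \citet{alon15}.
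\item \emph{Finite partial monitoring,} including apple tasting and finite dynamic pricing: $\tilde O(\sqrt{ST})$ in locally observable games and $\tilde O(S^{1/3}T^{2/3})$ in globally observable games. The rates, whose constants depend on the game, are from \citet{bartok14} and \citet{ls20}.
\end{itemize}

\section{A Unified View of Exploration and Certification}\label{sec:unified}

From now on $T=2^{L-1}$; Appendix~\ref{app:sum} removes this assumption. A \emph{scale} is one of the $L$ numbers $1,2,4,\dots,T$. For a scale $m$, put
\[
r_m=\frac{\rho(m)}m,\qquad \eps_m=54r_m,\qquad\gamma_m=162000L^2\rho(m),\qquad\Gamma_m=8\gamma_m.
\]
Note that $r_m\le r_{m/2}\le2r_m$ and that $\rho(m)r_m$ is non-decreasing. Let $h^2(P,Q)=\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)})^2$, and
\[
D_\pi(M,M')=\sum_a\pi(a)\,h^2\big(M(\cdot\mid a),M'(\cdot\mid a)\big).
\]
This is linear in $\pi$ and jointly convex in $(M,M')$. We write $\E_{M,\pi}$ for expectation over $a\sim\pi$ and $\sigma\sim M(\cdot\mid a)$.

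The first result provides, at each model, a cheap experiment $\pi$ and a decision $f$ that is good unless the experiment shows otherwise.

\begin{proposition}[Exploration]\label{prop:explore}
For every scale $n$ and every $\bar M\in\M$ there are $\pi,f\in\Delta^K$ with
\[
\delta_{\bar M}(\pi)\le\eps_n\qquad\text{and}\qquad\delta_M(f)\le\eps_n+\gamma_nD_\pi(M,\bar M)\quad\text{for all }M\in\M.
\]
\end{proposition}

This bounds a version of the decision-estimation coefficient \citep{foster21} by the stationary regret, with hidden losses and no dependence on $K$.

\paragraph{Invisible Improvements (Key Difficulty).} We would like a score that never overstates our improvement over an action $i$, and that is large whenever a challenger $b$ beats $i$. No such score exists in general. Two models may have the same signals, with $i$ optimal in one and poor in the other. The second result shows that a score does exist if the challenger must instead beat a \emph{repaired} action $\psi_m(i)$. The repair depends on neither the model nor the challenger.

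Let $d=\lceil36\log(KT)\rceil$ and $\chi=12(d+1)$.

\begin{proposition}[Certification]\label{prop:cert}
For every scale $m$ there is a map $\psi_m:[K]\to\Delta^K$ with the following property. For all actions $i,b$ there are $\pi_{ib}\in\Delta^K$, a number $c_{ib}$ and a function $g_{ib}(a,\sigma)\in[-1,1]$ such that, for all $M\in\M$,
\begin{align}
c_{ib}+\Gamma_m\E_{M,\pi_{ib}}[g_{ib}+g_{ib}^2]&\le\ell_M(i)-\ell_M(\pi_{ib}),\label{eq:valid}\\
c_{ib}+\Gamma_m\E_{M,\pi_{ib}}[g_{ib}-g_{ib}^2]&\ge\frac{\ell_M(\psi_m(i))-\ell_M(b)}{\chi}-2\eps_m.\label{eq:power}
\end{align}
\end{proposition}

The two propositions are proved in Appendices~\ref{app:explore} and~\ref{app:cert}.

\section{Algorithmic Design}\label{sec:alg}

Set $\kappa=1/(2L+1)$, $\Lambda=12\log(KT)$ and $B_m=\Gamma_m\Lambda/\kappa$. The ratio $B_m/\rho(m)=O(L^3\Lambda)$ does not depend on $m$.

\subsection{Base Algorithm -- Tracking at a Fixed Scale}

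An \emph{expert} is a map $e:[K]\to\Delta^K$, and we write $e\pi=\sum_a\pi(a)e(a)$. A distribution over actions is identified with a constant map. The next lemma, proved in Appendix~\ref{app:prelim}, is a form of exploration-by-optimization \citep{ls20,lg21,foster22}.

\begin{lemma}\label{lem:update}
Let $m$ be a scale and $w$ a positive probability vector on finitely many experts. There are $\pi\in\Delta^K$ and probability vectors $w'(\cdot\mid a,\sigma)\ge w/2$ such that, for all $M\in\M$ and all experts $e$,
\[
\E_{M,\pi}\left[\frac{w(e)}{w'(e\mid a,\sigma)}\right]\le1-\frac{\ell_M(\pi)-\ell_M(e\pi)-2\eps_m}{\Gamma_m}.
\]
\end{lemma}

A \emph{tracker at scale $m$} keeps weights $w$, initially uniform, on a list of experts whose maps may change between rounds. When it is \emph{off}, it does nothing. When it is \emph{on}, it proposes the $\pi$ of Lemma~\ref{lem:update}. If it is then selected to act, it plays $a\sim\pi$, sees $\sigma$ and sets $w^+=w'(\cdot\mid a,\sigma)$; otherwise it sets $w^+=w$. In both cases it finishes with the fixed-share step $w\leftarrow(1-\frac1T)w^++\frac1T\mathrm{Unif}$ \citep{herbster98}.

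\subsection{Non-Stationary Meta-Algorithm}

The \emph{dyadic intervals} are the sets $\{(j-1)m+1,\dots,jm\}\subseteq[T]$ with $m$ a scale. Initially none is \emph{retired}. In round $t$, the \emph{active} interval is the largest unretired dyadic interval containing $t$. The rounds in which $J$ is active are consecutive, and form its \emph{epoch} $E_J$. Each epoch starts afresh and runs as follows, with $n=|J|$.

\paragraph{Components.}
\begin{itemize}
\item The \emph{leader} is a tracker at scale $n$ that is always on. Its experts are the $K$ actions and the $L$ maps $\psi_m$. Its proposal is $p_t$.
\item For each scale $m<n$, the \emph{scout} is a tracker at scale $m$. Its experts are the constant maps given by the $K$ actions, by $p_t$, and by the $L$ distributions $\psi_{m'}p_t$. Its proposal is $s_t^m$.
\item For each scale $m<n$, the \emph{tester}, when selected, draws $i\sim p_t$ and $b\sim s^m_t$ independently and plays from the scale-$m$ distribution $\pi_{ib}$. Its overall action distribution is $x_t^m$.
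\end{itemize}

\paragraph{Initialization.} For every scale $m<n$ and all dyadic $I\subseteq H\subseteq J$ with $|I|\le m\le|H|$, draw an independent coin $\xi(m,H,I)\sim\mathrm{Ber}(r_{|H|}/r_m)$. For every $m$, declare $J$ to be \emph{$m$-hot}.

\paragraph{Round $t$.}
\begin{enumerate}
\item The scout and tester of scale $m$ are on if $\xi(m,H,I)=1$ for some $m$-hot $H$ and some $I\ni t$. Let $O_m$ be the set of such rounds.
\item Select each component with probability $\kappa$, and none with the remaining probability. If the selected component is on, it acts. In all other cases, play from $p_t$ and discard the signal.
\item Define the \emph{score} $Y^m_t=0$ for $t\notin O_m$, and otherwise
\[
Y_t^m=\sum_{i',b'}p_t(i')s_t^m(b')c_{i'b'}+\frac{\Gamma_m}\kappa\,g_{ib}(a_t,\sigma_t)\,\one\{\text{tester $m$ acts}\}.
\]
\item Raise an \emph{$m$-alarm} if $\sum_{s=t'}^tY^m_s\ge4B_m$ for some round $t'\le t$ of the epoch that is later than all previous $m$-alarms.
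\item A dyadic $H\subseteq J$ with $|H|\ge m$ becomes $m$-hot once it contains at least $\rho(|H|)/\rho(m)$ of the epoch's $m$-alarms.
\item Let $F_m$ count the epoch's $m$-alarms. If $\kappa F_m\rho(m)\ge10\rho(n)$ for some $m$, retire $J$.
\end{enumerate}
Singletons are never retired, so there is always an active interval.

\section{Challenges of the Regret Analysis}\label{sec:challenges}

We describe the main steps here. The proof is in Appendix~\ref{app:main}.

\paragraph{Paying for Unnecessary Refinements.} An interval may be retired even though the comparator is constant on it. By \eqref{eq:valid}, alarms reflect real improvements over the leader. A retirement needs enough alarms to pay for the epochs of both halves.

\paragraph{Detecting Hidden Regret.} If the comparator switches inside $J$, we move from $p_t$ to $u_t$ along the chain $\psi_{n/2}p_t,\psi_{n/4}p_t,\dots$. The leader controls the first step, because $\psi_{n/2}$ is one of its experts. Every later step starts from a repaired action. By \eqref{eq:power}, a large loss at that step raises an alarm whenever the corresponding scale is on.

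\paragraph{Segments of Unequal Length.} The algorithm can afford to turn small scales on only rarely. So the hot rule spends each alarm on further exploration nearby. We show that if the regret exceeds what the partition allows, then the intervals carrying it contain a subfamily that is dense at every scale. On such a family, one early alarm starts a cascade that ends the epoch.

\section{Conclusion and Future Questions}

In convex games whose stationary regret grows at least as fast as $\sqrt n$, knowing the change points is worth at most a polylogarithmic factor. This holds for every feedback structure and every partition. It remains open how many logarithms are needed, and when the convex programs behind the algorithm can be solved efficiently. It is also open what quantity governs tracking in games with faster rates.

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

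\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose the models from left to right. Once those before $I_i$ are fixed, the earlier history can be regarded as internal randomness of an algorithm with horizon $|I_i|$. Some model forces regret $R(|I_i|)$ on that algorithm, and later choices do not affect this regret.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
The actions are the fractions $y\in[0,1]$ with denominator at most $T$. Model $\lambda\in[0,1]$ has loss $y^2-2\lambda y+\lambda=(y-\lambda)^2+\lambda(1-\lambda)$. Action $y$ reveals a $\mathrm{Ber}(\lambda)$ sample with probability $y$, and nothing otherwise. This is a game, and its gaps are at most $(y-\lambda)^2$.

In the stationary case, after seeing $j$ samples with sum $X_j$, play $y_j=(1+X_j)/(j+1)$. The next sample arrives after $1/y_j$ rounds on average. Since $\lambda\E[1/y_j]=1-(1-\lambda)^{j+1}\le1$,
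\[
\E\frac{(y_j-\lambda)^2}{y_j}\le\frac{1+j\lambda}{j+1}-2\lambda+\lambda\le\frac1{j+1}.
\]
Summing over $j<n$ gives $R(n)\le1+\log n$.

Now suppose an algorithm has regret $\E\sum_ty_t^2\le T^{1/3}/32$ when $\lambda\equiv0$. Let $m=\lfloor T^{1/3}\rfloor$. There are at least $T/(2m)$ disjoint windows of length $m$, so one of them, $I$, has $\E\sum_Iy_t^2\le1/(16m)$. By Cauchy--Schwarz, $\E\sum_Iy_t\le1/4$. Hence, with probability at least $1/4$, no sample is revealed in $I$ and $\sum_Iy_t\le1/2$. This event has the same probability if we set $\lambda=1$ on $I$. The expected regret is then at least $m/16\ge T^{1/3}/32$.
\end{proof}

\section{From Stationary Regret to Exploration}\label{app:explore}

We use the minimax theorem in the following form. It follows from Sion's theorem for finite families, and then from compactness.

\begin{fact}\label{fact:minimax}
Consider a family of continuous convex functions on a compact convex subset of a Euclidean space. If every finite convex combination of them is non-positive somewhere, then all of them are non-positive at a common point.
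\end{fact}

Fix $\bar M$. For each scale $m$, take an algorithm with stationary regret at most $\rho(m)$ over $m$ rounds. Let $\hat p$ be the empirical distribution of its actions, and let $\pi_m=\E_{\bar M}\hat p$. Then $\delta_{\bar M}(\pi_m)\le r_m$. Define the convex set
\[
\mathcal B_m=\{M\in\M:\ mD_{\pi_m}(M,\bar M)\le10^{-3}\}.
\]

\begin{lemma}\label{lem:ball}
There is $f_m\in\Delta^K$ with $\delta_M(f_m)\le54r_m$ for all $M\in\mathcal B_m$.
\end{lemma}

\begin{proof}
\emph{Change of measure.} Fix $M\in\mathcal B_m$ and run the algorithm under $\bar M$. Put
\[
v_t=\sqrt{M(\sigma_t\mid a_t)/\bar M(\sigma_t\mid a_t)}-1,\qquad y_t=h^2\big(M(\cdot\mid a_t),\bar M(\cdot\mid a_t)\big).
\]
Given the past and $a_t$, the variable $v_t$ has mean $-y_t/2$ and second moment at most $y_t$. Also $\E\sum y_t\le10^{-3}$. Therefore $\E\sum v_t^2\le10^{-3}$ and $\E|\sum v_t|\le10^{-3/2}+10^{-3}/2$. By Markov's inequality, both $\sum v_t^2\le1/4$ and $|\sum v_t|\le1/4$ hold with probability at least $5/6$. On such histories the likelihood ratio satisfies $\prod(1+v_t)^2\ge\exp(2\sum(v_t-v_t^2))\ge1/e$.

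Let $\theta=18r_m$. Under $M$, the event $\delta_M(\hat p)>\theta$ has probability at most $1/18$. Consequently
\begin{equation}\label{eq:third}
\mathbb P_{\bar M}\big(\delta_M(\hat p)>\theta\big)\le\tfrac16+\tfrac e{18}\le\tfrac13\qquad\text{for all }M\in\mathcal B_m.
\end{equation}

\emph{A common decision.} For a finitely supported distribution $\nu$ on $\mathcal B_m$ with mean $M_\nu$, let $G(\nu)=\phi(M_\nu)-\E_\nu\phi(M)$. For all $f\in\Delta^K$,
\begin{equation}\label{eq:jensen}
\E_\nu\delta_M(f)=\delta_{M_\nu}(f)+G(\nu).
\end{equation}
Let $G^*=\sup_\nu G(\nu)\le1$, and fix $\nu$. By \eqref{eq:third}, some realization of $\hat p$ has gap at most $\theta$ on a set of models of $\nu$-mass $1-\omega\ge2/3$. Let $\nu_1$ and $\nu_2$ be $\nu$ conditioned on this set and on its complement (take $\nu_2=\nu$ if $\omega=0$). By \eqref{eq:jensen}, $G(\nu_1)\le\theta$.

The means of $\nu_1$ and $\nu_2$ lie in $\mathcal B_m$. By \eqref{eq:third} and a union bound, some $f$ has gap at most $\theta$ at both means. Applying \eqref{eq:jensen} to $\nu$, $\nu_1$ and $\nu_2$,
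\[
G(\nu)\le\E_\nu\delta_M(f)\le\theta+(1-\omega)G(\nu_1)+\omega G(\nu_2)\le2\theta+G^*/3.
\]
Hence $G^*\le3\theta$. Since $\min_f\E_\nu\delta_M(f)=G(\nu)$, Fact~\ref{fact:minimax} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explore}]
Let $\pi$ put weight $r_n/(Lr_m)$ on $\pi_m$ for each scale $m\le n$, and the remaining weight on an optimal action of $\bar M$. Then $\delta_{\bar M}(\pi)\le r_n$. Take $f=f_n$.

Put $\tau_m=r_n/(1000L\rho(m))$, which decreases in $m$, and $\gamma_0=1000L\rho(n)$. For $m\le n$,
\[
D_\pi(M,\bar M)\le\tau_m\ \Longrightarrow\ M\in\mathcal B_m,\qquad\text{and}\qquad r_m\le\gamma_0\tau_m,
\]
where the second claim uses $\rho(m)r_m\le\rho(n)r_n$. Fix $M$ and let $x=D_\pi(M,\bar M)$. If $x\le\tau_n$, Lemma~\ref{lem:ball} finishes the proof. Otherwise let $m_0$ be the smallest scale with $\tau_{m_0}<x$.

Consider a scale $m$ with $\max(m_0,2)\le m\le n$, and let $\lambda=\tau_m/x<1$. By convexity, $M_\lambda=(1-\lambda)\bar M+\lambda M$ lies in $\mathcal B_m$. The affine function $N\mapsto\ell_N(f_m)-\ell_N(f_{m/2})$ is at most $54r_m$ at $M_\lambda$. At $\bar M$ it is at least $-54r_{m/2}\ge-108r_m$. Extrapolating to $M$,
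\[
\ell_M(f_m)-\ell_M(f_{m/2})\le162r_m/\lambda\le162\gamma_0x.
\]
If $m_0\ge2$, then $M\in\mathcal B_{m_0/2}$, so $\delta_M(f_{m_0/2})\le108r_{m_0}\le108\gamma_0x$. If $m_0=1$, then $\delta_M(f_1)\le1\le r_1\le\gamma_0x$. Adding these at most $L$ bounds gives $\delta_M(f_n)\le162L\gamma_0x=\gamma_nx$.
\end{proof}

\section{Certifying Unobserved Improvements}\label{app:cert}

Fix a scale and drop its subscript. The key lemma compares the value of knowing an index $b$ under two families of models that are hard to tell apart.

\begin{lemma}\label{lem:jensen}
Let $\mu\in\Delta^K$, and let $M_b,M'_b\in\M$ for $b\in[K]$. Put $G=\phi(\sum_b\mu_bM_b)-\sum_b\mu_b\phi(M_b)$, and define $G'$ likewise from the $M'_b$. There are $\pi_b\in\Delta^K$ such that, with $\bar D=\sum_b\mu_bD_{\pi_b}(M_b,M_b')$,
\[
\sum_b\mu_b\delta_{M'_b}(\pi_b)\le G'+\eps\qquad\text{and}\qquad G\le\chi\big(G'/2+\eps+\gamma\bar D\big).
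\]
\end{lemma}

\begin{proof}
\emph{Revealing the index slowly.} Draw $X\sim\mu$. Given $X$, draw $d$ independent vectors in $\{\pm1\}^K$, each taking the value $\omega$ with probability $2^{-K}(1+\omega_X/3)$. Let $\nu_k$ be the posterior of $X$ after $k$ vectors. It is a martingale, and $\nu_k/2\le\nu_{k+1}\le2\nu_k$.

Let $P_b$ be the law of all $d$ vectors given $X=b$, and let $P=\sum_b\mu_bP_b$. For $b\ne b'$, we have $\sum_o\sqrt{P_b(o)P_{b'}(o)}=(\frac12+\frac{\sqrt2}3)^d\le e^{-d/36}$. Thus
\begin{equation}\label{eq:reveal}
\E[1-\nu_d(X)]=\sum_{b\ne b'}\sum_o\frac{\mu_bP_b(o)\,\mu_{b'}P_{b'}(o)}{P(o)}\le e^{-d/36}\sum_{b\neq b'}\sqrt{\mu_b\mu_{b'}}\le\frac1T\le\eps.
\end{equation}

\emph{The experiments.} Let $N_k=\sum_b\nu_k(b)M_b$ and $N'_k=\sum_b\nu_k(b)M'_b$. Let $(\pi^k,f^k)$ be given by Proposition~\ref{prop:explore} at $N'_k$, and define
\[
\pi_b=\frac1{d+1}\sum_{k=0}^d\E[\pi^k\mid X=b],\qquad A_k=\sum_b\nu_k(b)\delta_{M'_b}(f^k),\qquad e_k=\eps+\gamma\sum_b\nu_k(b)D_{\pi^k}(M_b,M'_b).
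\]
Then $\sum_{k=0}^d\E e_k=(d+1)(\eps+\gamma\bar D)$. Since $\delta_{N'_k}(f^k)\le\eps$ and $\phi$ is concave,
\[
\E A_k\le\eps+\E\phi(N_k')-\E\phi(M'_X)\le\eps+G'.
\]
The same bound holds with $\pi^k$ in place of $f^k$. Averaging it over $k$ proves the first claim.

\emph{One step.} For $0\le\alpha\le\nu_k$, the hybrid $N=N'_k+\sum_b\alpha_b(M_b-M'_b)$ is a mixture of the $M_b$ and $M'_b$. Joint convexity gives $D_{\pi^k}(N,N'_k)\le\sum_b\alpha_bD_{\pi^k}(M_b,M'_b)$, so $\delta_N(f^k)\le e_k$.

Take $\alpha=\nu_{k+1}/2$. Then $N_{k+1}=N'_{k+1}+2N-2N'_k$. Losses are affine in the model, so
\[
\ell_{N_{k+1}}(f^k)-\ell_{N_{k+1}}(f^{k+1})\le\delta_{N'_{k+1}}(f^k)+2\delta_N(f^k)+2\delta_{N'_k}(f^{k+1})\le2A_k+2e_k+4A_{k+1}.
\]
The last step uses convexity of gaps, together with $\nu_{k+1}\le2\nu_k$ and $\nu_k\le2\nu_{k+1}$.

\emph{Telescoping.} The martingale property gives $\E\ell_{N_{k+1}}(f^k)=\E\ell_{N_k}(f^k)$. At the start, $\phi(N_0)\le\ell_{N_0}(f^0)$. At the end, taking $\alpha=\nu_d$ gives $\ell_{N_d}(f^d)\le\phi(N_d)+e_d$. Playing an optimal action of $M_X$ shows that $\phi(N_d)\le\phi(M_X)+1-\nu_d(X)$. With \eqref{eq:reveal}, we obtain
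\[
G\le6d(G'+\eps)+2(d+1)(\eps+\gamma\bar D)+\eps\le(d+1)(6G'+9\eps+2\gamma\bar D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Fix $i$. For a choice of $\psi(i)$ and $(\pi_{ib},g_{ib})_b$, define
\begin{align*}
U_b(M')&=\ell_{M'}(\pi_{ib})-\ell_{M'}(i)+\Gamma\E_{M',\pi_{ib}}[g_{ib}+g_{ib}^2],\\
V_b(M)&=\big(\ell_M(\psi(i))-\ell_M(b)\big)/\chi+\Gamma\E_{M,\pi_{ib}}[-g_{ib}+g_{ib}^2].
\end{align*}
It suffices to achieve $U_b(M')+V_b(M)\le2\eps$ for all $(b,M,M')$. Then $c_{ib}=-\max_{M'}U_b(M')$ satisfies \eqref{eq:valid} and \eqref{eq:power}.

Replace $g_{ib}$ by the variable $y(a,\sigma)=\pi_{ib}(a)g_{ib}(a,\sigma)$, subject to $|y(a,\sigma)|\le\pi_{ib}(a)$. The domain is compact and convex. The only nonlinear terms have the form $y^2/\pi$, which is convex and continuous there, with $0/0=0$. So Fact~\ref{fact:minimax} applies. As $U_b$ and $V_b$ are affine in the model, a convex combination of the constraints reads $\sum_b\mu_b(U_b(M'_b)+V_b(M_b))\le2\eps$.

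To satisfy it, take $\pi_b$ from Lemma~\ref{lem:jensen} and make the following choices.
\begin{itemize}
\item Let $\pi_{ib}$ be the equal mixture of $\pi_b$ and an optimal action of $M'_b$. By \eqref{eq:jensen}, $\sum_b\mu_b\delta_{M'_b}(i)\ge G'$. So the loss terms of the $U_b$ average to at most $(G'+\eps)/2-G'$.
\item Let $\psi(i)$ be optimal for $\sum_b\mu_bM_b$. The loss terms of the $V_b$ average to at most $G/\chi\le G'/2+\eps+\gamma\bar D$.
\item With $P=M_b(\sigma\mid a)$ and $P'=M'_b(\sigma\mid a)$, let $g=g_{ib}(a,\sigma)=\frac{P-P'}{2(P+P')}$. Then
\[
(P'-P)g+(P'+P)g^2=-\frac{(P-P')^2}{4(P+P')}\le-\tfrac14\big(\sqrt P-\sqrt{P'}\big)^2.
\]
Since $\pi_{ib}\ge\pi_b/2$, the remaining terms average to at most $-\Gamma\bar D/8=-\gamma\bar D$.
\end{itemize}
The three bounds sum to $3\eps/2$.
\end{proof}

\section{Regret Analysis Preliminaries and Estimation Bounds}\label{app:prelim}

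\begin{proof}[Proof of Lemma~\ref{lem:update}]
We adapt the duality argument of \citet{foster22}. Use the variables $\pi$ and $y(e,a,\sigma)=\pi(a)w'(e\mid a,\sigma)$, subject to $\sum_ey(e,a,\sigma)=\pi(a)$ and $y(e,a,\sigma)\ge\pi(a)w(e)/2$. The nonlinear terms $\pi(a)^2w(e)/y(e,a,\sigma)$ are convex and continuous on this domain. The constraints are affine in $M$. By Fact~\ref{fact:minimax}, it suffices to satisfy their average over pairs $(e,M_e)$, with $e$ drawn from an arbitrary distribution $\mu$.

Let $\bar M=\sum_e\mu_eM_e$, take $(\pi,f)$ from Proposition~\ref{prop:explore}, and put $\bar D=\sum_e\mu_eD_\pi(M_e,\bar M)$. Then
\[
\sum_e\mu_e\big(\ell_{M_e}(\pi)-\ell_{M_e}(e\pi)\big)\le\ell_{\bar M}(\pi)-\sum_e\mu_e\phi(M_e)\le\delta_{\bar M}(\pi)+\sum_e\mu_e\delta_{M_e}(f)\le2\eps_m+\gamma_m\bar D.
\]
Let $\nu$ be the posterior of $e$ given $(a,\sigma)$, and set $w'=(w+\nu)/2$. Then
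\[
\E\frac{w(e)}{w'(e)}=\E\sum_e\frac{2\nu_ew_e}{\nu_e+w_e}=1-\frac12\E\sum_e\frac{(\nu_e-w_e)^2}{\nu_e+w_e}\le1-\frac12\E h^2(\nu,w).
\]
By Bayes' rule, the triangle inequality for $h$ and convexity,
\[
\bar D=\E h^2(\nu,\mu)\le2\E h^2(\nu,w)+2h^2(\mu,w)\le4\E h^2(\nu,w).
\]
So $\E[w(e)/w'(e)]\le1-\gamma_m\bar D/\Gamma_m$, which gives the averaged constraint.
\end{proof}

To analyze an epoch, we condition on the history before it and let it run to the end of $J$, ignoring retirement. The real epoch is a prefix of this \emph{unstopped run}. All good events refer to unstopped runs. There are fewer than $2T$ dyadic intervals, and hence fewer than $2T$ epochs.

\begin{lemma}\label{lem:good}
With probability at least $1-1/(2T)$, the following hold for every epoch, every interval $I$ of its unstopped run, every scale $m<n$ and every expert $e$ of the relevant tracker:
\begin{align}
\sum_{t\in I}\big(\ell_t(p_t)-\ell_t(ep_t)\big)&\le2B_n,\label{eq:lead}\\
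\sum_{t\in I\cap O_m}\big(\ell_t(s^m_t)-\ell_t(e_t)\big)&\le2\eps_m|I\cap O_m|+B_m,\label{eq:scout}\\
\sum_{t\in I}Y_t^m&\le\sum_{t\in I\cap O_m}\big(\ell_t(p_t)-\ell_t(x_t^m)\big)+B_m,\label{eq:up}\\
\sum_{t\in I}Y_t^m&\ge\sum_{t\in I\cap O_m}\frac{\ell_t(\psi_mp_t)-\ell_t(s^m_t)}\chi-2\eps_m|I\cap O_m|-B_m.\label{eq:low}
\end{align}
Here $e_t$ is the distribution given by the scout's expert $e$ in round $t$. Moreover, for all dyadic $H\subseteq J$ with $|H|\ge m$,
\begin{equation}\label{eq:coins}
r_m\sum_{I'}\xi(m,H,I')\,|I'|\le6L\rho(|H|).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the coins, so that being on is determined by the past. Consider a tracker at scale $m$ and an expert $e$. Let $Z_t$ be its regret to $e$ in round $t$, minus $2\eps_m$. In an on round it acts with probability $\kappa$, so Lemma~\ref{lem:update} gives
\[
\E\big[w_t(e)/w_t^+(e)\mid\text{past}\big]\le1-\kappa Z_t/\Gamma_m\le\exp(-\kappa Z_t/\Gamma_m).
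\]
There are at most $2KT$ experts, so $w_t(e)\ge1/(2KT^2)$. Also $w_{t+1}\ge(1-1/T)w_t^+$. Hence the product of $w_t(e)/w_t^+(e)$ over the on rounds of $I$ is at least $1/(8KT^2)$. By Markov's inequality, the sum of $Z_t$ over these rounds exceeds $B_m$ with probability at most $8KT^2e^{-\Lambda}$. This gives \eqref{eq:scout}. It also gives \eqref{eq:lead}, since $2\eps_nn\le B_n$.

For the tester, let $\bar c_t$ be the first term of $Y_t^m$. As $e^{\pm g}\le1\pm g+g^2$ for $|g|\le1$, in an on round we have
\[
\E\big[e^{\pm\kappa Y^m_t/\Gamma_m}\mid\text{past}\big]\le\exp\Big(\frac\kappa{\Gamma_m}\Big(\pm\bar c_t+\Gamma_m\sum_{i,b}p_t(i)s_t^m(b)\,\E_{M_t,\pi_{ib}}[\pm g_{ib}+g_{ib}^2]\Big)\Big).
\]
By \eqref{eq:valid}, \eqref{eq:power} and Markov's inequality, each of \eqref{eq:up} and \eqref{eq:low} fails with probability at most $e^{-\Lambda}$. There are at most $6KT^5$ inequalities so far, and their total failure probability is at most $48K^2T^7e^{-\Lambda}\le1/(4T)$.

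Let $X$ be the sum in \eqref{eq:coins}. Its terms are independent and at most $m$, and $r_m\E X\le L\rho(|H|)$. Therefore $\E e^{X/m}\le e^{2\E X/m}$. So $X\le2\E X+4Lm$, which implies \eqref{eq:coins}, except with probability $e^{-4L}\le1/(16T^4)$. There are at most $4T^3$ triples $(J,m,H)$.
\end{proof}

\section{Dynamic Regret Analysis}\label{app:main}

We work on the event of Lemma~\ref{lem:good}. Let $q_t$ be the conditional distribution of $a_t$ given the past and the coins.

\subsection{Alarms Pay for Exploration}

\begin{lemma}\label{lem:overhead}
In every epoch, $\sum_{t\in E_J}(\ell_t(q_t)-\ell_t(p_t))\le3B_n-10B_n\one\{J\text{ is retired}\}$.
\end{lemma}

\begin{proof}
Fix $m<n$. Let $o=|E_J\cap O_m|$, and let $F$ be the final value of $F_m$. Hot intervals of one size are disjoint, and each hot $H\ne J$ contains at least $\rho(|H|)/\rho(m)$ alarms. Hence $\sum_{H\text{ hot}}\rho(|H|)\le\rho(n)+LF\rho(m)$. By \eqref{eq:coins},
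\begin{equation}\label{eq:on}
6\eps_mo\le1944L\big(\rho(n)+LF\rho(m)\big)\le B_n+FB_m.
\end{equation}
The epoch splits into $F$ windows that raised alarms and at most $F+1$ other intervals. Each window has score at least $4B_m$. Each other interval $I$ has score at least $-4\eps_m|I\cap O_m|-2B_m$, by \eqref{eq:low} and by \eqref{eq:scout} for the expert $\psi_mp_t$. So
\[
\sum_{t\in E_J}Y_t^m\ge2FB_m-2B_m-4\eps_mo.
\]
Now use \eqref{eq:scout} for the expert $p_t$, then \eqref{eq:up} and \eqref{eq:on}:
\[
\sum_{t\in E_J\cap O_m}\big(\ell_t(s_t^m)+\ell_t(x_t^m)-2\ell_t(p_t)\big)\le6\eps_mo+4B_m-2FB_m\le5B_n-FB_m.
\]
The quantity in the lemma is $\kappa$ times the sum of the left side over $m$. Finally, $5\kappa L\le3$, and retirement means that $\kappa F_mB_m\ge10B_n$ for some $m$.
\end{proof}

\subsection{Decomposing the Regret}

Fix a deterministic comparator. A dyadic interval is \emph{internal} if it lies in no single $I_i$. It is a \emph{leaf} if it is a maximal dyadic subinterval of some $I_i$. Both kinds are \emph{nodes}, and they form a binary tree whose leaves partition $[T]$. Let $W(J)=\sum_{\text{nodes }H\subseteq J}\rho(|H|)$.

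Each $I_i$ contains at most two leaves of each size $m$, and $\rho(m)\le\rho(|I_i|)\sqrt{m/|I_i|}$. Nodes of one size are disjoint unions of leaves, and $\rho$ is subadditive. Therefore
\begin{equation}\label{eq:tree}
\sum_{\text{leaves }H}\rho(|H|)\le7\sum_i\rho(|I_i|),\qquad\sum_{J\text{ internal}}W(J)\le LW([T])\le7L^2\sum_i\rho(|I_i|).
\end{equation}
Write $\mathrm{Reg}(J)=\sum_{t\in E_J}(\ell_t(q_t)-\ell_t(u_t))$.

\paragraph{Epochs Inside a Leaf.} If $J$ lies in a leaf $H$, then \eqref{eq:lead} and Lemma~\ref{lem:overhead} give $\mathrm{Reg}(J)\le5B_{|J|}-10B_{|J|}\one\{J\text{ is retired}\}$. An interval $J\subsetneq H$ has an epoch only if its parent was retired, and the parent's negative term covers both children. Hence
\begin{equation}\label{eq:leaf}
\sum_{J\subseteq H}\mathrm{Reg}(J)\le5B_{|H|}.
\end{equation}

\paragraph{Epochs of Internal Nodes.} Let $J$ be internal and $m<n$. If $t\in J$ lies in a node of size $m$, put
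\[
z_t^m=\ell_t(\psi_mp_t)-\ell_t(v^m_t),\qquad v_t^m=\begin{cases}u_t&\text{if this node is a leaf,}\\ \psi_{m/2}p_t&\text{if it is internal.}\end{cases}
\]
Otherwise put $z_t^m=0$. On each node of size $m$, the sequence $v_t^m$ is a single expert of scout $m$. Telescoping over scales gives
\begin{equation}\label{eq:tele}
\ell_t(p_t)-\ell_t(u_t)=\ell_t(p_t)-\ell_t(\psi_{n/2}p_t)+\sum_{m<n}z_t^m.
\end{equation}
In the next two subsections we fix an internal $J$ and a scale $m<n$, and bound $\sum_{t\in E_J}z_t^m$.

\subsection{Bad Segments and Witnesses}

Consider the rounds of the unstopped run that lie in a given node of size $m$. Cut them into \emph{segments} from left to right, closing a segment as soon as its sum of $z_t^m$ reaches $A=14L\chi B_m$. Closed segments are \emph{bad}. Each node has at most one other segment. Every prefix of every segment has sum at most $A+1$.

A bad segment is a disjoint union of at most $2L$ dyadic intervals. One of them has sum at least $7\chi B_m$; call the first such interval its \emph{witness}. Witnesses are disjoint and have size at most $m$. A witness is \emph{caught} if it contains an $m$-alarm, and \emph{missed} otherwise.

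\begin{lemma}\label{lem:caught}
A witness $I\subseteq O_m$ is caught.
\end{lemma}

\begin{proof}
Note that $2\eps_m|I|\le B_m$. By \eqref{eq:low}, and by \eqref{eq:scout} for the expert $v^m_t$, the score of $I$ is at least $(7\chi B_m-2B_m)/\chi-2B_m\ge4B_m$. So an alarm is raised in the last round of $I$, unless one was raised earlier in $I$.
\end{proof}

Put $Q=128L^3$ and $k_0=\lceil QW(J)/\rho(m)\rceil$. Suppose there are at least $k_0$ bad segments, and keep the first $k_0$ witnesses. As long as some node $H\subseteq J$ with $|H|\ge m$ contains a positive number of them that is smaller than $Q\rho(|H|)/\rho(m)$, delete all those in $H$. Each node is used at most once, so fewer than $k_0$ witnesses are deleted.

Let $N(H)$ count the surviving witnesses in $H$. Any dyadic $H\subseteq J$ of size at least $m$ that contains a witness is a node. So for all dyadic $H\subseteq J$ with $|H|\ge m$,
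\begin{equation}\label{eq:dense}
N(H)=0\quad\text{or}\quad N(H)\ge Q\rho(|H|)/\rho(m),\qquad\text{and moreover }N(J)>0.
\end{equation}

The leader learns only from rounds in which it is selected, and selection does not depend on the coins. As the environment is fixed in advance, the whole sequence $(p_t)$ of the unstopped run is independent of the coins. The surviving witnesses are a function of this sequence, so they too are independent of the coins.

\subsection{The Cascade of Alarms}

Here ``witness'' means surviving witness, and $H,H'$ are dyadic subintervals of $J$ of size at least $m$. Let $\eta=1/(2L)$ and $\beta=1/(4L^2)$.

A witness is \emph{late in $H'$} if it is among the last $\lfloor\eta N(H')\rfloor$ witnesses of $H'$. An \emph{$H$-seed} is a witness in $H$ that is late in no $H'\subseteq H$. In any initial run of the witnesses of $H'$, at most a fraction $\eta$ are late in $H'$. Sum this over the $H'\subseteq H$ of one size, and then over at most $L$ sizes. It follows that at least half of any initial run of the witnesses of $H$ are $H$-seeds.

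Let $H^+$ be the parent of $H$, with $J^+=J$. We need one more good event:
\begin{equation}\label{eq:seed}
\text{if $N(H)>0$, some $H$-seed $I$ among the first $\lfloor\beta N(H)\rfloor$ witnesses of $H$ has $\xi(m,H^+,I)=1$.}
\end{equation}
Condition on $(p_t)$. There are at least $\beta N(H)/4$ such seeds. Their coins are independent, and each equals $1$ with probability at least $r_{|H|}/(2r_m)$. By \eqref{eq:dense}, all of them are $0$ with probability at most
\[
\exp\Big(-\frac{\beta Q}8\cdot\frac{\rho(|H|)r_{|H|}}{\rho(m)r_m}\Big)\le e^{-4L}.
\]
So \eqref{eq:seed} holds for all $(J,m,H)$ with probability at least $1-1/(4T)$. We assume this from now on.

\begin{lemma}\label{lem:cascade}
Let $|H|=2^jm$. If an $H$-seed $I$ is caught, then at most $j\beta N(H)$ witnesses of $H$ after $I$ are missed.
\end{lemma}

\begin{proof}
If $j=0$, the alarm in $I$ makes $H$ hot, and $\xi(m,H,H)=1$ surely. All later witnesses in $H$ are then caught, by Lemma~\ref{lem:caught}.

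Let $j\ge1$, and let $H_1,H_2$ be the left and right halves of $H$. If $I\subseteq H_2$, apply the induction hypothesis to $H_2$. Otherwise $I$ is an $H_1$-seed. At least $\lfloor\eta N(H_1)\rfloor$ witnesses follow it in $H_1$, and by induction at most $(j-1)\beta N(H_1)$ of them are missed. Counting $I$ as well, the number of alarms in $H_1$ is at least
\[
(\eta-L\beta)N(H_1)=\frac{N(H_1)}{4L}\ge\frac Q{4L}\cdot\frac{\rho(|H|/2)}{\rho(m)}\ge\frac{\rho(|H|)}{\rho(m)}.
\]
So $H$ is hot throughout $H_2$. If $N(H_2)>0$, then \eqref{eq:seed} and Lemma~\ref{lem:caught} give a caught $H_2$-seed among the first $\lfloor\beta N(H_2)\rfloor$ witnesses of $H_2$. By induction, at most $j\beta N(H_2)$ witnesses of $H_2$ are missed in total. Adding the two halves completes the proof.
\end{proof}

The interval $J$ is hot from the start. So, by \eqref{eq:seed} and Lemma~\ref{lem:caught}, a $J$-seed among its first $\lfloor\beta N(J)\rfloor$ witnesses is caught. By Lemma~\ref{lem:cascade}, at most $L\beta N(J)\le N(J)/2$ witnesses are missed overall. Hence, by the end of the $k_0$-th bad segment, the number of alarms is at least
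\[
\frac{Q\rho(n)}{2\rho(m)}\ge\frac{10\rho(n)}{\kappa\rho(m)},
\]
and the real epoch has ended.

Thus $E_J$ meets at most $k_0$ bad segments. This is also true when the unstopped run has fewer than $k_0$ of them. There are at most $W(J)/\rho(m)$ other segments, and $E_J$ meets each segment in a prefix. We conclude that
\begin{equation}\label{eq:scale}
\sum_{t\in E_J}z_t^m\le\Big(k_0+\frac{W(J)}{\rho(m)}\Big)(A+1)=O(L^7\Lambda^2)\,W(J).
\end{equation}

\subsection{Summing Regret Over Epochs}\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For internal $J$, combine Lemma~\ref{lem:overhead}, \eqref{eq:tele}, \eqref{eq:lead} for the expert $\psi_{n/2}$, and \eqref{eq:scale}. This gives $\mathrm{Reg}(J)\le O(L^8\Lambda^2)W(J)$. Every other dyadic interval lies in a leaf. By \eqref{eq:tree} and \eqref{eq:leaf},
\[
\sum_t\big(\ell_t(q_t)-\ell_t(u_t)\big)\le O(L^{10}\Lambda^2)\sum_i\rho(|I_i|).
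\]
By Azuma's inequality, $\sum_t(\ell_t(a_t)-\ell_t(q_t))\le L\sqrt T\le L\sum_i\rho(|I_i|)$, except with probability $1/(4T)$. The failure probabilities sum to at most $1/T$.

This proves the bound for one fixed comparator. Apply it to a comparator that minimizes $\sum_t\ell_t(u_t)$ plus the right side of the theorem. That choice is deterministic, and its bound implies the bound for every other comparator.

If $T$ is not a power of two, run the algorithm for the next power of two. In the analysis, append one stationary interval and let the comparator play an optimal action there. The regret on that interval is non-negative, and it adds at most $\rho(T)\le\sum_i\rho(|I_i|)$ to the sum on the right.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), sum the inequality $\rho(x)\le(1+xS/T)\rho(T/S)$ over the pieces. For (b), use a safe action of each significant phase as the comparator; its own dynamic regret is at most $\sum_i\rho(|I_i|)$.

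For (c), cut $[T]$ into blocks of length $m$, and on each block use an action that is optimal in its first round. This comparator has dynamic regret at most $2mV_T$, and $\sum_i\rho(|I_i|)\le2cTm^{\alpha-1}$. Take $m=\min\{T,\lceil(cT/V_T)^{1/(2-\alpha)}\rceil\}$.
\end{proof}

\section{Additional Related Work}\label{app:related}

\paragraph{Non-Stationary Bandits.} Randomly scheduled exploration at many scales goes back to \citet{auer19} and \citet{chen19}. Our bad segments follow the analyses of \citet{suk22} and \citet{suk24}. For deterministic losses, \citet{qian26} used negative static regret to pay for exploration. Under full information, guarantees for all partitions follow from strongly adaptive algorithms, which do not exist under bandit feedback \citep{daniely15}. Theorem~\ref{thm:main} is consistent with this, because it bounds only the total regret over a partition.

\paragraph{Dueling Bandits.} \citet{saha22} gave dynamic regret bounds that require knowledge of the non-stationarity. Adaptive Condorcet bounds appear in \citet{buening23} and \citet{suk23,suk24}. Those results concern a non-convex class, and ours do not subsume them.

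\paragraph{General Complexity Measures.} With observed rewards, the decision-estimation coefficient gives upper and lower bounds on regret \citep{foster21,foster22,foster23a}. With hidden rewards and general model classes, \citet{foster23b} show that gaps between such bounds are unavoidable. Proposition~\ref{prop:explore} gets around this by using convexity of the class.

\end{document}
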